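# KOLMOGOROV'S ENTROPY AND THE DIMENSIONALITY REDUCTION PRINCIPLE FOR PRODUCTS OF ARBITRARILY MANY FACTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact order of the minimax $L_1$-risk is found for a regression type function on $[0,1]^d$ that is a product of any number of $q$-smooth factors, each with values in $[0,1]$ and at most $r$ variables. No sparsity is assumed, and the covariates may be strongly dependent. Suppose the Hölder constants of the factors containing any one variable add up to at most $W$. In high dimension the optimal rate is then $(W^{r/q}\log d/n)^{q/(4q+2r)}$, the square root of Stone's rate at sample size $n/\log d$. An adaptive minimum distance estimator attains it, also for convex combinations of such products. Under the same assumptions on the covariates, bounded additive models with interactions can require order $d$ observations.

*Key words and phrases.* Multiplicative regression, Kolmogorov's entropy, dimensionality reduction principle, minimum distance estimation, optimal rates of convergence, sparsification.

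## 1. Introduction.

Consider $n$ independent copies $(\mathbf X_1,Y_1),\dots,(\mathbf X_n,Y_n)$ of a pair $(\mathbf X,Y)$. The vector $\mathbf X$ takes values in $[0,1]^d$ and, given $\mathbf X=\mathbf x$, the response has density $f(y\mid\mathbf x,\theta(\mathbf x))$. The unknown $\theta$ need not be a mean or a quantile. Following Yatracos (1989), it is called a *regression type function*.

Stone (1982) showed that the optimal rate for a $q$-smooth regression function is $n^{-q/(2q+d)}$. His dimensionality reduction principle [Stone (1985, 1994)] says that $d$ may be replaced by $r$ when $\theta$ is built from components of $r$ variables. Nicoleris and Yatracos (1997) proved the principle for sums and for products of such components, by computing Kolmogorov's entropy. They pointed out that the curse of dimensionality is avoided there because the number $K$ of components is bounded in advance.

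Their method cannot dispense with a bound of this kind. Approximating each of $K$ factors to within $\varepsilon/K$ costs entropy of order $K(K/\varepsilon)^{r/q}$, which gives consistency only for $K=o(n^{q/(q+r)})$. Moreover, the $2^d$ products $\prod_{j\in J}x_j$ are at mutual sup-norm distance one, so every sup-norm discretization has entropy at least of order $d$.

Later work on large $d$ has mostly concerned additive structure. Raskutti, Wainwright and Yu (2012), Dalalyan, Ingster and Tsybakov (2014), Yang and Tokdar (2015) and Yuan and Zhou (2016) obtained optimal rates under exact or approximate sparsity. The first of these papers also showed that a global bound on an additive function improves the rate. Eskenazis and Ivanisvili (2022) and Eskenazis, Ivanisvili and Streck (2023) showed that bounded low-degree polynomials on $\{-1,1\}^d$ can be learned from order $\log d$ uniformly distributed observations.

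For products, Imaizumi and Hayashi (2016) gave rates with a fixed number of factors. Bachmayr, Dahmen, DeVore and Grasedyck (2014) and Novak and Rudolf (2016) studied the sup-norm recovery of a product of $d$ univariate functions from noiseless values. The latter authors showed that exponentially many values may be needed.

In this paper the bound on $K$ is removed from the multiplicative model

$$\theta(\mathbf x)=\prod_{l=1}^K\psi_l(\mathbf x_{S_l}),\qquad 0\le\psi_l\le1,\quad 1\le |S_l|\le r. \tag{1.1}$$

An example is the probability that a system survives many conditionally independent risks, each governed by a few covariates. Every covariate may matter, and the sets $S_l$ are unknown and may overlap. If the Hölder constants of the factors containing any one covariate add up to at most $W\ge1$, we show that the minimax risk for $d\ge n^2$ is of exact order

$$\min\Big\{1,\ \Big(\frac{W^{r/q}\log d}{n}\Big)^{q/(4q+2r)}\Big\}. \tag{1.2}$$

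Stone's rate for one factor with Hölder constant $W$ is $(W^{r/q}/n)^{q/(2q+r)}$. Thus the principle survives with arbitrarily many factors: the exponent still depends only on $q$ and $r$, and it is exactly halved. The result allows every two covariates to be correlated at a fixed level. For such designs its additive counterpart is false (Proposition 5.1).

## 2. The models and the assumptions. Related methods.

Write $q=p+\alpha$, with $p\ge0$ an integer and $0<\alpha\le1$. Let $[\psi]_q$ be the largest $\alpha$-Hölder constant of a $p$th-order partial derivative of $\psi$. The parameter of the conditional density ranges over a compact interval $I\supset[0,1]$. For $W\ge1$ there are two models.

1. The *multiplicative model* $\Pi(W)$ consists of all finite products (1.1) such that
$$\sum_{l:\,j\in S_l}[\psi_l]_q\le W,\qquad j=1,\dots,d. \tag{2.1}$$
2. The *sum of products model* $\Sigma(W)$ consists of all $I$-valued finite sums $\sum_u\lambda_u\theta_u$ with $\theta_u\in\Pi(W)$ and $\sum_u|\lambda_u|\le1$.

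Condition (2.1) limits roughness only. It holds with $W=DL$ if $[\psi_l]_q\le L$ and each covariate occurs in at most $D$ factors. Polynomial factors of degree at most $p$ contribute nothing to it, however many there are.

Let $Q$ be the law of $\mathbf X$, and let $\|\cdot\|_1$, $\|\cdot\|_2$ be the norms of $L_1(Q)$, $L_2(Q)$. We use the following assumptions.

**(A1)** $c_1|t-s|\le\int|f(y\mid\mathbf x,t)-f(y\mid\mathbf x,s)|\le c_2|t-s|$ for all $\mathbf x$ and all $s,t\in I$, with $c_1>0$.

**(A2)** The function $f$ is known.

**(A3)** $AQ_0\le Q\le BQ_0$ for constants $0<A\le1\le B$, where $Q_0$ has the following form. Given a latent variable $Z=z$ with values in an arbitrary space, the coordinates are independent with densities $a_j(u)b_j(u,z)$. The functions $a_j,b_j$ take values in $[A,B]$, and each $b_j(\cdot,z)$ has Hölder norm of order $q/2$ at most $B$.

**(A4)** The Kullback information between $f(\cdot\mid\mathbf x,s)$ and $f(\cdot\mid\mathbf x,t)$ is at most $c_3(s-t)^2$.

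Assumptions (A1), (A2) and (A4) are those of Nicoleris and Yatracos (1997), and (A4) is needed only for lower bounds. Assumption (A3) contains their design condition as the case $a_j=b_j=1$. It also covers all independent covariates with marginal densities in $[A,B]$, latent class models, and independent noisy measurements of the coordinates of a vector $Z$ whose law is arbitrary. Nothing in (A3) is assumed known.

The letters $c,C$ denote positive constants that depend only on $q,r,I$ and the constants in (A1)–(A4). They never depend on $n,d,K$ or $W$.

Several ideas are borrowed. Thinning a sum at random is Maurey's method [Pisier (1981)], and thinning according to sensitivities is due to Langberg and Schulman (2010). Their total sensitivity, which involves a supremum over all $\mathbf x$, can be of order $d$ here. Proposition 3.1 gives a dimension-free substitute. Its proof adapts the extraction of a spread subfamily used for sunflowers by Rossman (2014) and Alweiss, Lovett, Wu and Zhang (2021). Gopalan, Meka and Reingold (2013) used sunflowers to sparsify Boolean formulas of bounded width, which are a zero-one analogue of (1.1). That positivity can replace a penalty was seen in linear models by Slawski and Hein (2013). The passage to convex hulls follows Carl, Kyrezi and Pajor (1999). The estimator is a penalized form of that of Yatracos (1985), in the spirit of Devroye and Lugosi (2001) and Baraud (2021).

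The proofs use the following known facts.

**POLYNOMIAL INEQUALITIES.** *Let $P\ne0$ be a polynomial of degree at most $p$ on a cube of dimension at most $r$.*

(i) *The set where $|P|\ge\frac34\sup|P|$ has relative measure at least $c$. In particular, $\sup|P|$ is at most $C$ times the mean of $|P|$.*

(ii) *The set where $|P|\le\eta\sup|P|$ has relative measure at most $C\eta^{1/(p+1)}$.*

Part (i) follows from the equivalence of norms in finite dimension. Part (ii) follows from the Remez inequality of Brudnyi and Ganzburg (1973).

**FANO'S INEQUALITY** [see Duchi and Wainwright (2013)]. *Let $\omega$ be uniform on a finite parameter set. Let $\mathcal I$ be the mean Kullback information between the laws of the data under two independent copies of $\omega$. A data-dependent set that always contains at most a fraction $\pi$ of the parameters contains $\omega$ with probability at most $(\mathcal I+\log2)/\log(1/\pi)$.*

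## 3. Some results for general sums of local functions.

Divide $[0,1]$ into $m$ equal intervals. A *cell of order $s$*, $1\le s\le r$, is obtained by confining each of $s$ coordinates to one of these intervals. A *piece* is a function that vanishes off a cell and, on the cell, is a polynomial of degree at most $p$ in the confined coordinates. The order of a piece $P_i$ is written $|i|$.

The next proposition is the main tool. It bounds the total influence of the terms of a nonnegative sum, whatever their number and size. All proofs are in the Appendix.

**PROPOSITION 3.1.** *Let $\{P_i\}$ be a finite family of nonnegative pieces, with repeated cells allowed. Put $G=\sum_iP_i$ and $H_i=P_i/(1+G)$. Fix $a\in(0,1]$. Let $s_i$ be the supremum of $(EH_i^2)^{1/2}$ when the confined coordinates of $P_i$ are fixed at arbitrary values in its cell, and the other coordinates are independent with arbitrary densities bounded below by $a$. Then*

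$$\sum_i m^{-|i|}s_i\le C(r,p,a).$$

Two elementary lemmas are also needed.

**LEMMA 3.1.** *Let $\{R_i\}$ be finitely many nonnegative functions in a linear space of dimension at most $\kappa$. Let $y_i$ be points of their domain, and let $\nu$ be a probability on the indices. For some $i_0$,*

$$\nu\{i:\ \kappa R_i(y_{i_0})\ge R_{i_0}(y_{i_0})\}\ge\frac1{\kappa(\kappa+1)}.$$

**LEMMA 3.2.** *Let the coordinates be independent, let $h_l$ depend only on $\mathbf x_{S_l}$ with $|S_l|\le r$, and let $\sum_{l:\,j\in S_l}\|h_l\|_\infty\le\eta$ for every $j$. Then $\operatorname{Var}(\sum_lh_l)\le2r\eta\sum_lE|h_l|$.*

## 4. Discretization of the models.

**THE MULTIPLICATIVE MODEL.** Let $\mathcal S(m,N,T)$ consist of the zero function and the functions

$$\min\Big\{1,\ \prod_{i\in\mathcal K}(1-P_i)_+\cdot\min\Big[T,\ \exp\Big(-\sum_{i\in\mathcal K'}P_i\Big)\Big]\Big\},\qquad|\mathcal K|+|\mathcal K'|\le N. \tag{4.1}$$

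Here the $P_i$ are pieces of either sign. After the cell is rescaled to the unit cube, their coefficients must be multiples of $T^{-3}$ in $[-T,T]$. Counting cells and coefficients gives, for $T\ge2$,

$$\log|\mathcal S(m,N,T)|\le CN\log(dmT). \tag{4.2}$$

**THEOREM 4.1.** *For $0<\varepsilon\le\frac12$ there are integers*

$$m\le C(W/\varepsilon^2)^{1/q},\qquad N\le Cm^r/\varepsilon^2,\qquad T\le(W/\varepsilon)^C$$

*with the following property. For every $Q$ satisfying* (A3), *every element of $\Pi(W)$ is within $C\varepsilon$ of $\mathcal S(m,N,T)$ in $L_2(Q)$.*

**THE SUM OF PRODUCTS MODEL.** Take a list of integers $v=(r,p,(m_k,N_k,T_k)_{1\le k\le k_*})$. Put $\mathcal S_0=\{0\}$, $\mathcal S_k=\mathcal S(m_k,N_k,T_k)$ and $n_k=4^{k_*-k}(k_*-k+1)^2$. For each $k\ge1$, average $n_k$ elements of $\{0\}\cup\pm(\mathcal S_k-\mathcal S_{k-1})$. Add the $k_*$ averages and truncate the result to $I$. Let $\Theta^v$ be the finite set of functions so obtained.

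**THEOREM 4.2.** *For $0<\varepsilon\le\frac12$ there is a list $v$, of length at most $C\log(1/\varepsilon)$ and with entries at most $(W/\varepsilon)^C$, such that*

$$\log|\Theta^v|\le CW^{r/q}\varepsilon^{-2-2r/q}\log(dW/\varepsilon).$$

*For every $Q$ satisfying* (A3), *every element of $\Sigma(W)$ is within $C\varepsilon$ of $\Theta^v$ in $L_2(Q)$.*

## 5. The estimator and its rate of convergence.

Enumerate the elements of all the sets $\Theta^v$ as $\theta_1,\theta_2,\dots$. Give an element of $\Theta^v$ the weight

$$\Delta_i=\log|\Theta^v|+2\sum_u\log(2+v_u),$$

where $v_u$ runs over the entries of $v$. Every list has at least five entries and $\sum_{k\ge2}k^{-2}<2/3$, so $\sum_ie^{-\Delta_i}\le1$. Put $\tau_i=(2\Delta_i/n)^{1/2}$ and

$$A_{ij}(\mathbf x)=\{y:\ f(y\mid\mathbf x,\theta_i(\mathbf x))>f(y\mid\mathbf x,\theta_j(\mathbf x))\},$$

$$L_{ij}=\frac1n\sum_{h=1}^n\Big[\int_{A_{ij}(\mathbf X_h)}f(y\mid\mathbf X_h,\theta_i(\mathbf X_h))-\mathbf 1\{Y_h\in A_{ij}(\mathbf X_h)\}\Big].$$

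**DEFINITION 5.1.** The minimum distance estimator $\hat\theta_n$ is the first $\theta_i$ that minimizes

$$\operatorname{crit}(i)=\sup_j(L_{ij}-\tau_j)+2\tau_i.$$

The minimum exists because $\operatorname{crit}(i)\ge\tau_i\to\infty$. The estimator does not use $q$, $r$, $W$ or $Q$.

**LEMMA 5.1.** *Under* (A1) *and* (A2), *for every measurable $I$-valued $\theta$,*

$$E\|\hat\theta_n-\theta\|_1\le C\inf_j\big\{\|\theta_j-\theta\|_1+\tau_j+n^{-1/2}\big\}.$$

The main result follows.

**THEOREM 5.1.** *Let $q>0$, $r\ge1$, $W\ge1$, and put*

$$\varepsilon_n=\min\Big\{1,\Big(\frac{W^{r/q}\log(dn)}{n}\Big)^{q/(4q+2r)}\Big\}.$$

(a) *Under* (A1)–(A3), *for all $n\ge2$ and all $d$,*

$$\sup_{\theta\in\Sigma(W)}E\|\hat\theta_n-\theta\|_1\le C\varepsilon_n.$$

(b) *Assume* (A3), (A4), *$n\ge C$ and $d\ge n^2$. Every estimator $\tilde\theta_n$, even one that uses $Q$, satisfies*

$$\sup_{\theta\in\Pi(W)}E\|\tilde\theta_n-\theta\|_1\ge c\,\varepsilon_n.$$

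*When $W=1$, the condition $d\ge n$ suffices.*

In particular, for fixed $W$, uniformly consistent estimation is possible in either model if and only if $\log d=o(n)$. The next result determines, up to a logarithm, how many factors can be allowed when nothing is assumed about their overlaps.

**COROLLARY 5.1.** *Assume* (A1)–(A4) *and $d\ge r$. Consider all products* (1.1) *of at most $K$ factors with $[\psi_l]_q\le1$. The minimax risk tends to zero if $K=o\{(n/\log(dn))^{q/r}\}$. It is at least $c$ if $K\ge Cn^{q/r}$.*

The multiplicative form and the bound on each factor are both essential.

**PROPOSITION 5.1.** *Assume* (A4), *and let $d\ge C$ be a power of 2. There are a law $Q$ satisfying* (A3) *with absolute constants $A,B$ and a family $\mathcal F$ of functions with values in $[0,1]$ with the following properties. Each $F\in\mathcal F$ is a sum of components of at most two variables that satisfy* (2.1) *with $W=1$. If $n\le cd$, the minimax $L_1$-risk over $\mathcal F$ is at least $c$.*

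*The same lower bound holds for $\{e^{-F}:F\in\mathcal F\}$. These functions take values in $[e^{-1},1]$ and meet every requirement of $\Pi(1)$ with $r=2$, except that individual factors may exceed one.*

**REMARK 5.1.** Signed factors can be allowed when overlaps are bounded. Let $I\supset[-1,1]$, $|\psi_l|\le1$ and $[\psi_l]_q\le L$ with $L\ge1$. Let each covariate occur in at most $D$ factors, and let constants depend on $L$ and $D$.

The factors of constant sign multiply to plus or minus an element of $\Pi(DL)$. Each of the other $k$ factors has a zero, so equicontinuity gives $E(\psi_l^2\mid Z)\le1-c$ under $Q_0$. At least $k/(rD)$ of them have disjoint variables. Hence either $\|\theta\|_2\le\varepsilon$ or $k\le C\log(1/\varepsilon)$.

In the second case, approximating each of the $k$ factors uniformly to within $\varepsilon/k$ costs entropy at most $Ck\{\log d+(k/\varepsilon)^{r/q}\}$ [Kolmogorov and Tikhomirov (1959)]. This is within the bound of Theorem 4.2. Lemma 5.1, applied to the resulting set, gives the rate $(\log(dn)/n)^{q/(4q+2r)}$. The case $r=D=1$ covers the rank one tensors of Novak and Rudolf (2016).

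**REMARK 5.2.** Some condition on the design is necessary. If $\mathbf X$ is uniform on the $d$ points with one coordinate equal to 0 and the rest equal to 1, the products $\prod_{j\in J}x_j$ realize every zero-one function on those points. We do not know whether the smoothness $q/2$ in (A3) can be lowered. Projection pursuit factors are covered only if they involve at most $r$ covariates. No claim is made that $\hat\theta_n$ can be computed efficiently.

## APPENDIX

**PROOF OF LEMMA 3.1.** Draw $\kappa+1$ indices independently from $\nu$. The corresponding functions satisfy a nontrivial linear relation. The one whose coefficient is largest in absolute value is everywhere at most the sum of the others. So some ordered pair $(i,i')$ of different draws satisfies $\kappa R_{i'}(y_i)\ge R_i(y_i)$. There are $\kappa(\kappa+1)$ ordered pairs, so a given pair satisfies this with probability at least $1/\{\kappa(\kappa+1)\}$. Fix the best value of $i$. □

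**PROOF OF LEMMA 3.2.** The covariance of $h_l$ and $h_{l'}$ vanishes unless $S_l$ meets $S_{l'}$. It is always at most $2\|h_{l'}\|_\infty E|h_l|$. Sum over $l'$ and then over $l$. □

**PROOF OF PROPOSITION 3.1.** Constants in this proof depend only on $r,p,a$. Deleting pieces increases the remaining $H_i$, so we may assume that all pieces have the same order $s$. Identify the cell of $P_i$ with a set $T_i$ of $s$ pairs (coordinate, interval).

For an integer $t\ge1$, let $\sigma_i(t)$ be the supremum of the numbers $\sigma$ such that $\Pr(H_i\ge\sigma)>2^{-t}$ under one of the laws in the definition of $s_i$. Integrating the quantile function gives $s_i^2\le\sum_{t\ge1}2^{-t}\sigma_i(t)^2$, and hence $s_i\le\sum_t2^{-t/2}\sigma_i(t)$. It therefore suffices to prove

$$\sum_i\sigma_i(t)\le C(mt)^s. \tag{A.1}$$

Ignore the indices with $\sigma_i(t)=0$, and choose any $\sigma_i\in(0,\sigma_i(t))$ for the others. For each $i$ there are values $x_i$ of its confined coordinates, and a law of the other coordinates, under which

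$$\Pr(G\le h_i)>2^{-t},\qquad h_i=P_i(x_i)/\sigma_i>0.$$

*Step 1: thinning the coordinates.* The free coordinates have densities at least $a$. We can therefore generate them as follows. Each is marked independently with probability $a$, and the marked ones receive independent uniform values.

For a set $J$ of free coordinates, let $G_J$ be the sum of those pieces whose free coordinates are all marked and lie in $J$. If $J_1,\dots,J_t$ partition the free coordinates, the $G_{J_u}$ are independent and each is at most $G$. Hence

$$\frac12<\Pr(G\le h_i)^{1/t}\le\prod_{u=1}^t\Pr(G_{J_u}\le h_i)^{1/t}\le\frac1t\sum_{u=1}^t\Pr(G_{J_u}\le h_i).$$

Assign the free coordinates to the $t$ sets independently and uniformly, and average. This gives

$$\Pr(G^{(i)}\le h_i)>\tfrac12, \tag{A.2}$$

where $G^{(i)}$ is defined as follows. The coordinates of $T_i$ are fixed at $x_i$. Every other coordinate is *present* independently with probability $\beta=a/t$, and then has a uniform value. The variable $G^{(i)}$ is the sum of the pieces all of whose coordinates are fixed or present.

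*Step 2: a spread subfamily.* For a set $T$ of pairs, put $w(T)=\sum_{i:\,T_i\supset T}\sigma_i$. Let $b=\Lambda m/\beta$, where $\Lambda$ is a large constant. Suppose that $w(\varnothing)\ge\Lambda b^s$. We shall contradict (A.2), and (A.1) will follow.

Choose $T$ to maximize $w(T)b^{|T|}$, and put $k=s-|T|\ge0$. Then

$$\mu:=w(T)(\beta/m)^k\ge\Lambda,\qquad w(T\cup U)\le b^{-|U|}w(T)\quad\text{if }U\cap T=\varnothing. \tag{A.3}$$

For $T_i\supset T$, let $\bar P_i(y)$ be the mean of $P_i$ over the remaining $k$ intervals of its cell, with the coordinates of $T$ fixed at $y$. These are nonnegative polynomials of degree at most $p$ on a common cube.

Apply Lemma 3.1 to $R_i=\bar P_i/\sigma_i$, with $\nu$ proportional to $\sigma_i$ and with $y_i$ the restriction of $x_i$ to the coordinates of $T$. By polynomial inequality (i), $R_i(y_i)\ge ch_i$. We obtain an index $i_0$, the point $y=y_{i_0}$, and a family of indices of total weight at least $cw(T)$ for which

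$$\bar P_i(y)\ge c\,\sigma_ih_{i_0}. \tag{A.4}$$

Discard from this family the pieces that involve a coordinate of $T_{i_0}\setminus T$. By (A.3), their weight is at most $sm\,w(T)/b\le s\,w(T)/\Lambda$. For large $\Lambda$, the remaining family $\mathcal J$ still has weight at least $cw(T)$.

*Step 3: the second moment.* Work in the experiment that defines $G^{(i_0)}$. For $i\in\mathcal J$, let $E_i$ be the event that the $k$ coordinates of $T_i\setminus T$ are present, fall in their intervals, and make $P_i\ge\bar P_i(y)/2$. By (i), $\Pr(E_i)\ge c(\beta/m)^k$. Put $\zeta=\sum_{i\in\mathcal J}\sigma_i\mathbf 1_{E_i}$. Then $E\zeta\ge c\mu$, and (A.4) gives $G^{(i_0)}\ge ch_{i_0}\zeta$.

Events $E_i$, $E_{i'}$ that use disjoint sets of coordinates are independent. Otherwise, either they are incompatible, or $U=(T_i\cap T_{i'})\setminus T$ is nonempty and their joint probability is at most $(\beta/m)^{2k-|U|}$. By (A.3),

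$$\operatorname{Var}\zeta\le\sum_{i\in\mathcal J}\sigma_i\sum_{\varnothing\ne U\subset T_i\setminus T}w(T\cup U)(\beta/m)^{2k-|U|}\le\frac{2^s\mu^2}{\Lambda}.$$

For large $\Lambda$, Chebyshev's inequality gives $\zeta\ge c\Lambda$ with probability at least $1/2$. On that event $G^{(i_0)}>h_{i_0}$, if $\Lambda$ is large enough. This contradicts (A.2). □

**PROOF OF THEOREM 4.1.** Since $Q\le BQ_0$, we work under $Q_0$. Given $Z$, the coordinates are independent with densities in $[A^2,B^2]$. In particular, a cell of order $s$ has probability at most $Cm^{-s}$.

*Step 1: splitting the factors.* Put $u_l=1-\psi_l$. On each cell with coordinates $S_l$, the function $u_l$ is within $w_l=C_0[\psi_l]_qm^{-q}$ of a Taylor polynomial of degree $p$, for some constant $C_0\ge1$. Take $m=\lceil(C_0W/\varepsilon^2)^{1/q}\rceil$. Then

$$\sum_{l:\,j\in S_l}w_l\le\varepsilon^2\quad\text{for all }j,\qquad m^{-q/2}\le\varepsilon. \tag{A.5}$$

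Let $i$ range over the pairs (factor $l$, cell with coordinates $S_l$). Let $g_i$ equal $u_l$ on the cell and zero elsewhere. Define a nonnegative piece $P_i$ and a remainder $e_i=g_i-P_i$ as follows.

- If $\sup g_i\le4w_l$, put $P_i=0$.
- Otherwise let $P_i$ be the Taylor polynomial plus $w_l$. Then $-2w_l\le e_i\le0$. By (i), $P_i\ge3w_l$ on a fraction $c$ of the cell, and $g_i\ge w_l$ there.

In both cases,

$$|e_i|\le4w_l,\qquad\int|e_i|\,d\mathbf x\le C\int\min(g_i,w_l)\,d\mathbf x. \tag{A.6}$$

Put

$$\Gamma=\sum_ig_i,\quad G=\sum_iP_i,\quad U=\sum_i|e_i|,\quad V=\sum_l\min(u_l,w_l),\quad M=\int U\,d\mathbf x.$$

Note that $\theta=\prod_i(1-g_i)\le e^{-\Gamma}$, that $V\le\Gamma$, and that $G\le\Gamma+U$.

*Step 2: a good event.* By (A.6), $E(U\mid Z)\le CM$ and $E(V\mid Z)\ge cM$. By (A.5) and Lemma 3.2, the conditional variances of $U$ and $V$ are at most $C\varepsilon^2$ times their conditional means. Chebyshev's inequality shows that, outside an event of probability at most $C\varepsilon^2$, both $U\le E(U\mid Z)+1+M$ and $1+V\ge\{1+E(V\mid Z)\}/2$. So there is an event $\Omega$ with $\Pr(\Omega^c)\le C\varepsilon^2$ on which

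$$U\le C(1+M),\qquad1+M\le C(1+\Gamma),\qquad1+G\le C(1+\Gamma). \tag{A.7}$$

If $M>C_1\log(1/\varepsilon)$ for a large constant $C_1$, then $\theta\le\varepsilon$ on $\Omega$, and the zero function is the required approximation. Assume from now on that $M\le C_1\log(1/\varepsilon)$.

*Step 3: the influential pieces.* Apply Proposition 3.1 with $a=A^2$. Put $\pi_i=\min(1,s_i/\varepsilon^2)$ and $\mathcal K=\{i:\pi_i=1\}$. Zero pieces are omitted from any sum that involves division by a sampling probability. Since $EH_i^2\le Cm^{-|i|}s_i^2$,

$$\sum_i\pi_i\le\frac{Cm^r}{\varepsilon^2},\qquad\sum_{i\notin\mathcal K}EH_i^2\le\sum_{i\notin\mathcal K}\frac{EH_i^2}{\pi_i}\le C\varepsilon^2. \tag{A.8}$$

Define

$$\Phi=\prod_{i\in\mathcal K}(1-P_i)_+,\qquad D=\sum_{i\notin\mathcal K}P_i+\sum_ie_i,\qquad\theta^*=\Phi e^{-D}.$$

Thus $\theta^*=\prod_it_i$, where $t_i=(1-P_i)_+e^{-e_i}$ for $i\in\mathcal K$ and $t_i=e^{-g_i}$ otherwise. Both $t_i$ and $1-g_i$ lie in $[0,e^{-g_i}]$. Hence $\theta^*\le e^{-\Gamma}$, and telescoping gives

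$$|\theta-\theta^*|\le e^{1-\Gamma}\sum_i|1-g_i-t_i|.$$

For $i\notin\mathcal K$, the summand is at most $g_i^2\le2P_i^2+8\varepsilon^2|e_i|$.

For $i\in\mathcal K$, it is at most $C|e_i|(g_i+|e_i|)\le C\varepsilon^2(g_i+|e_i|)$. Where $P_i\le1$, this follows by expanding $(1-g_i+e_i)e^{-e_i}$. Where $P_i>1$, it follows from $0\le 1-g_i<|e_i|\le\frac12$.

By (A.7), therefore, $|\theta-\theta^*|\le C(\sum_{i\notin\mathcal K}H_i^2+\varepsilon^2)$ on $\Omega$. Both functions take values in $[0,1]$, so (A.8) gives

$$E(\theta-\theta^*)^2\le E|\theta-\theta^*|\le C\varepsilon^2. \tag{A.9}$$

*Step 4: the remainders.* Let $R_i$ be the piece obtained by projecting $e_i$ orthogonally on the polynomials of degree at most $p$ on its cell, with weight $\prod_{j\in S_l}a_j$. By (i),

$$m^{-|i|}\|R_i\|_\infty^2\le C\int R_i^2\prod a_j\,d\mathbf x=C\int R_ie_i\prod a_j\,d\mathbf x.$$

It follows that

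$$\|R_i\|_\infty\le Cm^{|i|}\int|e_i|\,d\mathbf x\le Cw_l,\qquad\sum_im^{-|i|}\|R_i\|_\infty\le CM. \tag{A.10}$$

On the cell, $\prod_{j\in S_l}b_j(\cdot,z)$ is within $Cm^{-q/2}\le C\varepsilon$ of a polynomial of degree at most $p$. Orthogonality then gives $|E(e_i-R_i\mid Z)|\le C\varepsilon\int|e_i|\,d\mathbf x$. Grouping the terms by factor, Lemma 3.2 bounds the conditional variance of $\sum_i(e_i-R_i)$ by $C\varepsilon^2M$. Hence

$$E\Big(\sum_ie_i-\sum_iR_i\Big)^2\le C\varepsilon^2(1+M)^2. \tag{A.11}$$

Put $\pi_i'=\min[1,\|R_i\|_\infty/\{\varepsilon^2(1+M)\}]$. By (A.10),

$$\sum_i\pi'_i\le\frac{Cm^r}{\varepsilon^2},\qquad\sum_{\pi_i'<1}\frac{ER_i^2}{\pi_i'}\le C\varepsilon^2(1+M)^2,\qquad\frac{\|R_i\|_\infty}{\pi_i'}\le C. \tag{A.12}$$

*Step 5: sampling.* Take independent Bernoulli variables $\xi_i,\xi'_i$ with means $\pi_i,\pi_i'$, and put

$$\tilde D=\sum_{i\notin\mathcal K}\frac{\xi_iP_i}{\pi_i}+\sum_i\frac{\xi_i'R_i}{\pi_i'}.$$

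By (A.7), (A.8), (A.11) and (A.12), the inequality

$$E\big[\mathbf 1_\Omega(\tilde D-D)^2/(1+\Gamma)^2\big]\le C\varepsilon^2 \tag{A.13}$$

holds on average over these variables. The expected number of pieces in $\Phi$ and $\tilde D$ is at most $Cm^r/\varepsilon^2$. By Markov's inequality, we can fix a realization that satisfies (A.13) and uses at most $N=\lceil Cm^r/\varepsilon^2\rceil$ pieces, with larger constants.

Let $T=\lceil(W/\varepsilon)^{C_2}\rceil$ with $C_2$ large. On $\Omega$ we have $D\ge-U\ge-\log T$. So $\eta=\max(\tilde D,-\log T)-D$ satisfies $|\eta|\le|\tilde D-D|$ there. Define

$$\bar\theta=\min\{1,\Phi\min(T,e^{-\tilde D})\}=\min(1,\theta^*e^{-\eta}).$$

If $|\eta|\le(1+\Gamma)/2$, then $|\bar\theta-\theta^*|\le e^{-\Gamma+|\eta|}|\eta|\le C|\eta|/(1+\Gamma)$. Otherwise $|\bar\theta-\theta^*|\le1\le2|\eta|/(1+\Gamma)$. With (A.9) and (A.13), this gives $E(\bar\theta-\theta)^2\le C\varepsilon^2$.

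*Step 6: rounding.* The only pieces in $\bar\theta$ that may be large are the nonnegative pieces $P_i/\pi_i$. Scale down to sup-norm $T^{2/3}$ each one whose sup-norm is larger.

By (ii), the probability that $\mathbf X$ lies in the cell of a rescaled piece whose value is below $T^{1/3}$ is at most $CNT^{-1/(3p+3)}\le\varepsilon^2$. Outside this event, either the function is unchanged, or $\tilde D\ge T^{1/3}-CN\ge\log(1/\varepsilon)$ both before and after the change. So $\bar\theta$ moves by at most $C\varepsilon$ in $L_2$.

All coefficients now lie in $[-T,T]$. Rounding them to multiples of $T^{-3}$ changes the function uniformly by at most $CNT^{-2}\le\varepsilon$. The result belongs to $\mathcal S(m,N,T)$. □

**PROOF OF THEOREM 4.2.** Let $k_*$ be the least integer with $2^{-k_*}\le\varepsilon$. Take $\mathcal S_k$ from Theorem 4.1 at accuracy $2^{-k}$. For $\theta=\sum_u\lambda_u\theta_u$, choose $\theta_{u,k}\in\mathcal S_k$ within $C2^{-k}$ of $\theta_u$, with $\theta_{u,0}=0$.

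Consider the random function that equals $\operatorname{sign}(\lambda_u)(\theta_{u,k}-\theta_{u,k-1})$ with probability $|\lambda_u|$, and is zero with the remaining probability. Its norm is at most $C2^{-k}$. The sum over $k$ of the means of these functions is within $C\varepsilon$ of $\theta$.

Replace the $k$th mean by an average of $n_k$ independent copies, independently for different $k$. The expected squared error is at most $C\sum_k4^{-k}/n_k\le C\varepsilon^2$. So some realization is within $C\varepsilon$ of $\theta$, and truncation to $I$ does not increase the error. Finally, by (4.2),

$$\log|\Theta^v|\le CW^{r/q}\log(dW/\varepsilon)\,4^{k_*}\sum_{k\le k_*}(k_*-k+1)^22^{2kr/q}.$$

The last sum is at most $C\varepsilon^{-2r/q}$. □

**PROOF OF LEMMA 5.1.** Let $\mathbb P_i$ and $\mathbb P$ be the laws of $(\mathbf X,Y)$ under $\theta_i$ and $\theta$. Let $\rho_i$ be their total variation distance. By (A1), $\rho_i$ is of the same order as $\|\theta_i-\theta\|_1$.

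The set $A_{ij}=\{(\mathbf x,y):y\in A_{ij}(\mathbf x)\}$ attains the total variation distance between $\mathbb P_i$ and $\mathbb P_j$. Also $EL_{ij}=\mathbb P_i(A_{ij})-\mathbb P(A_{ij})$. Hence

$$\rho_i-2\rho_j\le EL_{ij}\le\rho_i.$$

Put $\xi=\sup_{i,j}(|L_{ij}-EL_{ij}|-\tau_i-\tau_j)_+$. Hoeffding's inequality and $\sum_i e^{-\Delta_i}\le1$ give $\Pr(\xi>u)\le2e^{-nu^2/2}$, so $E\xi\le Cn^{-1/2}$. For the selected index $\hat\imath$ and every $j$,

$$\rho_{\hat\imath}-2\rho_j-2\tau_j-\xi\le\operatorname{crit}(\hat\imath)\le\operatorname{crit}(j)\le\rho_j+3\tau_j+\xi.$$

Rearrange and take expectations. □

**PROOF OF THEOREM 5.1.** (a) We may assume $\varepsilon_n\le\frac12$. Then $\log(dW/\varepsilon_n)\le C\log(dn)$. Theorem 4.2 provides a candidate $\theta_j$ with $\|\theta_j-\theta\|_1\le C\varepsilon_n$ and

$$\Delta_j\le CW^{r/q}\varepsilon_n^{-2-2r/q}\log(dn)=Cn\varepsilon_n^2.$$

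Apply Lemma 5.1.

(b) Put $\gamma=q/(4q+2r)$. With a small constant $c_0$, put

$$\delta=\min\Big\{1,\Big(\frac{W^{r/q}\log d}n\Big)^{2\gamma}\Big\},\quad a=c_0\delta,\quad m=\Big\lceil\Big(\frac{n\delta^2}{\log d}\Big)^{1/r}\Big\rceil,\quad N=\Big\lceil\frac{m^r}a\Big\rceil,\quad D=\Big\lfloor\frac d{rN}\Big\rfloor.$$

These choices give

$$\delta m^q\le2^qW,\qquad\frac{n\delta}{c_0\log d}\le N\le\frac C{c_0}\Big(\frac1\delta+\frac{n\delta}{\log d}\Big).$$

The last expression is at most $Cn/c_0$ in general, and at most $Cn^{1-2\gamma}/c_0$ when $W=1$. Under either condition on $d$, therefore, $D\ge4d^\gamma$ for large $n$.

*The family.* Choose disjoint sets $S(i,v)$ of $r$ coordinates, for $i\le N$ and $v\le D$. Fix a nonzero $C^\infty$ function $\varphi:\mathbb R^r\to[0,1]$ with compact support in $(0,1)^r$. For $\omega\in\{1,\dots,D\}^N$, put

$$G_\omega(\mathbf x)=a\sum_{i=1}^N\varphi(m\mathbf x_{S(i,\omega_i)}),\qquad\theta_\omega=e^{-G_\omega}.$$

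The $N$ factors of $\theta_\omega$ have disjoint variables. Their seminorms are at most $Cam^q\le W$ when $c_0$ is small. So $\theta_\omega\in\Pi(W)$.

*Separation.* Suppose $\omega$ and $\omega'$ differ in at least $N/2$ places. Under $Q_0$ and given $Z$, the difference $F=G_\omega-G_{\omega'}$ is a sum of independent terms bounded by $a$. Its variance satisfies $\sigma^2\ge ca^2Nm^{-r}\ge ca$. Its fourth central moment is at most $3\sigma^4+a^2\sigma^2\le C\sigma^4$, so $E(F^4\mid Z)\le C\{E(F^2\mid Z)\}^2$.

By the Paley–Zygmund inequality, $|F|\ge c\sqrt a$ with probability at least some $c'>0$. Also $E(G_\omega+G_{\omega'})\le C$, so $G_\omega+G_{\omega'}\le C$ with probability at least $1-c'/2$, for a larger $C$. Since $Q\ge AQ_0$,

$$\|\theta_\omega-\theta_{\omega'}\|_1\ge2c''\sqrt a \tag{A.14}$$

for some $c''>0$.

*Information.* Now let $\omega,\omega'$ be independent and uniform. For fixed $\mathbf x$, the $N$ differences that make up $G_\omega-G_{\omega'}$ are independent and centered. By (A4),

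$$\mathcal I\le Cn\,E\|G_\omega-G_{\omega'}\|_2^2\le Cna^2Nm^{-r}\le Cna\le Cc_0^2N\log d.$$

By (A.14), the set $\{\omega:\|\tilde\theta_n-\theta_\omega\|_1<c''\sqrt a\}$ lies in a Hamming ball of radius less than $N/2$. Such a ball contains at most a fraction $2^ND^{-N/2}\le d^{-\gamma N/2}$ of the parameters. For small $c_0$ and large $n$, Fano's inequality shows that the set misses the true $\omega$ with probability at least $1/2$. The risk is thus at least $c\sqrt\delta\ge c\varepsilon_n$. □

**PROOF OF COROLLARY 5.1.** The first assertion is Theorem 5.1(a) with $W=K$.

For the second, let $m=\lceil(C_1n)^{1/r}\rceil$, fix a set $S$ of $r$ coordinates, and put

$$\theta_\omega=\exp\Big\{-\sum_{v\in\{0,\dots,m-1\}^r}\omega_v\varphi(m\mathbf x_S-v)\Big\},\qquad\omega_v\in\{0,1\}.$$

This is the product of $K$ copies of $\theta_\omega^{1/K}$, whose seminorm is at most $Cm^q/K\le1$. The Varshamov–Gilbert lemma gives $e^{cm^r}$ of these functions at mutual $L_1$-distance at least $c$. By (A4), $\mathcal I\le Cn$. Fano's inequality applies when $C_1$ is large. □

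**PROOF OF PROPOSITION 5.1.** Let $(h_{vj})$ be a $d\times d$ Hadamard matrix, and put $\phi(u)=2u-1$. Let $Z$ be uniform on $\{1,\dots,d\}$. Given $Z=z$, let the coordinates be independent with densities $1+h_{zj}\phi(u)/2$. For sets $J$ of $d/2$ indices, put

$$F_J=\sum_{v\in J}\chi_v^2,\qquad\chi_v(\mathbf x)=d^{-1}\sum_jh_{vj}\phi(x_j).$$

Then $F_J=\sum_{j,k}M_{jk}\phi(x_j)\phi(x_k)$, where $dM$ is an orthogonal projection. Hence $0\le F_J\le1$ and $\sum_k|M_{jk}|\le d^{-1/2}$. For large $d$, condition (2.1) holds with $W=1$ for the summands of $F_J$ and for the corresponding factors of $e^{-F_J}$.

Given $Z=z$, the variable $\chi_v$ has mean $\mathbf 1\{v=z\}/6$ and variance $11/(36d)$. Therefore

$$E(F_J\mid Z)=\frac{\mathbf 1\{Z\in J\}}{36}+\frac{11}{72}.$$

Changing $x_j$ changes $F_J$ by at most $4|\sum_kM_{jk}\phi(x_k)|+4/d$. The squares of these bounds add up to at most $C/d$. The Efron–Stein inequality gives $\operatorname{Var}(F_J\mid Z)\le C/d$. Consequently

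$$\|F_J-F_{J'}\|_1\ge\frac1{144}-Cd^{-1/2}\qquad\text{if }|J\triangle J'|\ge d/4.$$

A greedy selection gives $e^{cd}$ sets that are pairwise separated in this way. Since $\mathcal I\le Cn$, Fano's inequality proves the lower bound for $\mathcal F=\{F_J\}$. The same argument applies to $e^{-F_J}$, because $t\mapsto e^{-t}$ is bi-Lipschitz on $[0,1]$. □
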